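\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\laint}{\ensuremath{\mathcal{LA}(\mathbb{Z})}}
\newcommand{\cn}{\operatorname{cn}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\sref}[1]{\S\ref{#1}}

\begin{document}

\title[Counting Ceilings in Interpolants]{Counting Ceilings in Interpolants\\ for Linear Integer Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Craig interpolation, linear integer arithmetic, ceiling function, $p$-adic numbers}

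\begin{abstract}
Quantifier-free interpolation in linear integer arithmetic requires an extension of the signature. Griggio, Le and Sebastiani showed that the ceiling function is an extension which works well in an SMT solver. We ask how many ceilings an interpolant for a given pair of formulas must contain, when its Boolean structure and its constants are unrestricted.

We prove that this number is computable. Nesting ceilings never lowers it, and it is determined by first-order sentences over the $p$-adic fields. Deciding whether no ceiling is needed is coNP-complete, and deciding whether one suffices is NEXP-complete. The question for two ceilings encodes arbitrary systems of strict polynomial inequalities over the $p$-adic integers. If both formulas are conjunctions of inequalities, the question for $k$ ceilings is $\Sigma_2^{\mathrm P}$-complete for every fixed $k\ge1$. In contrast, if the interpolant must be a single inequality and the input may contain disjunctions, it is undecidable whether one ceiling suffices.
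\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A \emph{Craig interpolant} for an inconsistent pair of formulas $(A,B)$ is a consequence of $A$ that contradicts $B$ and mentions only the variables that the two formulas share. Model checkers use interpolants to refine abstractions and to guess invariants, and they normally need them to be quantifier-free \cite{McM,Rue}.

In linear integer arithmetic, \laint, this is not always possible in the standard signature: no Boolean combination of linear inequalities in $y$ separates $y=2x$ from $y=2z+1$. Two remedies are in use. One is to add modular equalities \cite{JCG,BKRW,KLR}. The other, proposed by Griggio, Le and Sebastiani \cite{GLS} on the basis of a result of Pudl\'ak \cite{Pud}, is to add the \emph{ceiling function}. Their procedure annotates a cutting-plane proof and creates a ceiling at each Division step, possibly around earlier ones. Ceilings have a cost. When an interpolant is handed back to the solver, each of them becomes a fresh integer variable with two constraints \cite[\S4.1]{GLS}.

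The number of ceilings produced in this way depends on the proof that the solver happened to find. Here we study the number that the pair itself requires. Let $\cn(A,B)$ be the least number of distinct ceiling subterms in a quantifier-free interpolant for $(A,B)$, with no restriction on the constants or on the Boolean structure. The definition offers no finite search space. The arguments of the ceilings are arbitrary terms, and one ceiling can do the work of many congruences: for instance, $y_1/2+y_2/3$ equals its ceiling exactly when $2\mid y_1$ and $3\mid y_2$. We know of no earlier study of this number. After some background (\sref{sec:background}), we make three contributions.

First (\sref{sec:lattices} and \sref{sec:padic}), we prove that $\cn(A,B)$ is computable. A set of ceilings determines a lattice, and the ceilings suffice for an interpolant only if this lattice misses an explicit finite union of cosets. Conversely, every such lattice yields an interpolant without nested ceilings. The search for the lattice splits into finitely many problems over the fields $\Q_p$, whose first-order theories are decidable. The method extends to inductive sequences of interpolants.

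Second (\sref{sec:complexity}), we study the complexity of deciding $\cn(A,B)\le k$ for fixed $k$. With coefficients in binary, the results are as follows.
\[
\begin{array}{l|ccc}
 & k=0 & k=1 & k\ge2\\ \hline
\text{conjunctions of inequalities} & \text{coNP-complete} & \Sigma_2^{\mathrm P}\text{-complete} & \Sigma_2^{\mathrm P}\text{-complete}\\
\text{quantifier-free formulas} & \text{coNP-complete} & \text{NEXP-complete} & \text{decidable, NEXP-hard}
\end{array}
\]
We do not determine the exact complexity of the last entry. We do show that its $p$-adic content is unavoidable: solving strict polynomial inequalities over $\Z_p$ reduces in polynomial time to the case $k=2$.

Third (\sref{sec:single}), we show that computability depends on the Boolean structure being free. The Division rule of \cite{GLS} produces interpolants that are single inequalities. For general quantifier-free inputs, it is undecidable whether there is a single-inequality interpolant with at most one ceiling.

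We discuss related work in \sref{sec:related} and conclude in \sref{sec:concl}.

\section{Background: interpolation in \laint}\label{sec:background}

We use the following conventions.
\begin{itemize}
\item All variables range over $\Z$. The input formulas $A(x,y)$ and $B(y,z)$ are Boolean combinations of linear inequalities with integer coefficients written in binary. An equality abbreviates two inequalities.
\item The tuple $x$ is $A$-local, $z$ is $B$-local, and $y$ consists of the $n$ common variables.
\item $S_A=\{y\in\Z^n\mid\exists x.A\}$ and $S_B=\{y\in\Z^n\mid\exists z.B\}$. A \emph{pair} $(A,B)$ is always inconsistent, that is, $S_A\cap S_B=\emptyset$.
\item $\Q_p$ and $\Z_p$ are the $p$-adic numbers and integers, $|\cdot|_p$ is the $p$-adic absolute value, and $\|\cdot\|_p$ is the maximum norm. For a subgroup $\Lambda\subseteq\Z^n$, $\Lambda_p$ is its span over $\Z_p$.
\end{itemize}

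\subsection{Formulas with ceilings}

\emph{Terms} are built from the variables $y$ and rational constants by addition, multiplication by rational constants, and $\ceil{\cdot}$. There are no if-then-else terms. A \emph{formula with ceilings} is a Boolean combination of atoms $t\le0$, and its \emph{ceilings} are its distinct subterms of the form $\ceil t$. It is an \emph{interpolant} for $(A,B)$ if it is true on $S_A$ and false on $S_B$. Ceilings in the input can be removed by the preprocessing of \cite[\S4.1]{GLS}, which does not change $S_A$ and $S_B$.

A \emph{cube} of $A$ is a conjunction that contains, for each atom $t\le0$ of $A$, either $t\le0$ or its negation $-t+1\le0$, and whose truth assignment satisfies $A$ propositionally. Thus $A$ is equivalent to the disjunction of its cubes, and cubes can be recognized in polynomial time. A conjunction of inequalities is its own only cube.

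\subsection{Results that we use}

\begin{enumerate}[(R1)]
\item A nonempty rational polyhedron is the sum of a polytope and its recession cone, and its projections are rational polyhedra. The span of a rational polyhedral cone, a basis for the integer points of a rational subspace, and a basis for a lattice given by generators are computable in polynomial time. Integer feasibility is NP-complete \cite{Sch}.
\item There is an algorithm which, given a prime $p$ and a first-order sentence about the field $\Q_p$ with a predicate for $\Z_p$, decides whether the sentence is true \cite{AK,Ers}.
\item There is a constant $c$ such that, for all $q\ge2$, every residue class coprime to $q$ contains a prime smaller than $q^c$ \cite{Lin}.
\item Satisfiability of a 3-CNF given by a circuit that maps the index of a clause to its literals (Succinct 3SAT) is NEXP-complete. Truth of $\exists\forall$ quantified Boolean formulas is $\Sigma_2^{\mathrm P}$-complete \cite{Pap}.
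\item Solvability of polynomial equations in positive integers is undecidable \cite{Mat}.
\end{enumerate}

\section{From ceilings to lattices}\label{sec:lattices}

\subsection{What a formula can distinguish}

Following Blair and Jeroslow \cite{BJ}, the \emph{carrier} $\bar t$ of a term $t$ is the linear form obtained by erasing its ceiling symbols and additive constants. If $\ceil{t_1},\dots,\ceil{t_k}$ are the ceilings of $I$, the \emph{carrier matrix} of $I$ has rows $\bar t_1,\dots,\bar t_k$. For $X\in\Q^{k\times n}$ with rows $X_1,\dots,X_k$, let
\[
K_X=\{\delta\in\Z^n\mid X\delta\in\Z^k\}.
\]
This subgroup has finite index in $\Z^n$, and equals $\Z^n$ if $k=0$. Observe that
\begin{equation}\label{eq:coset}
y\in u+K_X\iff\bigwedge_{i=1}^k\bigl(\ceil{X_iy}-X_iy=\ceil{X_iu}-X_iu\bigr).
\end{equation}
Hence every union of cosets of $K_X$ is definable with the $k$ ceilings $\ceil{X_iy}$. The next lemma limits what else $k$ ceilings can do, even when they are nested. A \emph{monoid} is a subset of $\Z^n$ that contains $0$ and is closed under addition.

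\begin{lem}\label{lem:far}
Let $I$ have carrier matrix $X$, let $M$ be a monoid, and let $u\in\Z^n$ and $\delta\in K_X$. Suppose that $\bar t(\delta)=0$ for every atom $t\le0$ of $I$ whose carrier vanishes on $M$. Then for some $w\in M$, every atom of $I$ has the same truth value at $u+w$ and at $u+\delta+w$.
\end{lem}

\begin{proof}
Every term $t$ of $I$ satisfies
\[
t(y+\kappa)=t(y)+\bar t(\kappa)\qquad(y\in\Z^n,\ \kappa\in K_X).
\]
This follows by induction on $t$. In the case of a ceiling $\ceil{t_i}$, the increment $\bar t_i(\kappa)=X_i\kappa$ is an integer and can be moved out of the ceiling.

Choose $m_1,\dots,m_r\in M$ that span $\spn M$. Passing to positive multiples, we may assume that they lie in $K_X$. For $s\in\N$ let $w_s=\sum_{i=1}^rs^im_i\in M\cap K_X$. For each atom $t\le0$,
\[
t(u+w_s)=t(u)+\bar t(w_s),\qquad t(u+\delta+w_s)=t(u)+\bar t(\delta)+\bar t(w_s).
\]
If $\bar t$ vanishes on $M$, the two values are equal. Otherwise $\bar t(w_s)$ is a nonconstant polynomial in $s$, so they have the same sign for all large $s$.
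\end{proof}

The following special case is immediate.

\begin{cor}\label{cor:obstruction}
Let $I$ be an interpolant for $(A,B)$ with carrier matrix $X$, and let $M$ be a monoid. If $u+M\subseteq S_B$, $u+\delta+M\subseteq S_A$ and $\delta\in\spn M$, then $\delta\notin K_X$.
\end{cor}

\subsection{Critical differences}

We now show that there are no other obstructions. Fix a cube $\alpha$ of $A$ and a cube $\beta$ of $B$. Let $C$ be the cone of rational solutions $(x,y,z)$ of $\alpha\wedge\beta$ with all constant terms set to zero. Let $V=C-C$ be its span, and let $W$ be the projection of $V$ onto the variables $y$.

\begin{defi}[Critical differences]
Let $D_{\alpha\beta}=(S_\alpha-S_\beta)\cap W$. The set of \emph{critical differences} of $(A,B)$ is the union $D$ of the sets $D_{\alpha\beta}$ over all pairs of cubes.
\end{defi}

Since the pair is inconsistent, $0\notin D$.

\begin{thm}\label{thm:char}
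For a pair $(A,B)$ and $k\ge0$, the following are equivalent.
\begin{enumerate}[\rm(1)]
\item There is an interpolant with at most $k$ ceilings.
\item There is $X\in\Q^{k\times n}$ with $K_X\cap D=\emptyset$.
\item There is an interpolant with at most $k$ ceilings, each applied to a linear form in $y$.
\end{enumerate}
\end{thm}

\begin{proof}
Clearly (3) implies (1).

\emph{(1) implies (2).} Let $X$ be the carrier matrix of the interpolant, padded with zero rows. Let $\delta\in D_{\alpha\beta}$, say $u\in S_\beta$ and $u+\delta\in S_\alpha$. Let $M$ be the projection onto $y$ of the integer points of $C$. Then $M$ spans $W$, $u+M\subseteq S_\beta$, and $u+\delta+M\subseteq S_\alpha$. Corollary~\ref{cor:obstruction} gives $\delta\notin K_X$.

\emph{(2) implies (3).} Fix $\alpha$ and $\beta$. Let $P$ and $R$ be the projections onto $y$ of their sets of \emph{rational} solutions. Both are defined by linear inequalities. The set $P\cap R$ is the projection of the rational solutions of $\alpha\wedge\beta$, so by (R1) it lies in the sum of a bounded set and $W$. Write $W=\ker G$ with $G$ an integer matrix. Then $Gy$ takes finitely many values on $P\cap R\cap\Z^n$. As $K_X$ has finite index, $P\cap R\cap\Z^n$ meets only finitely many cosets of $W\cap K_X$. The coset of $u$ is defined by $Gy=Gu$ together with \eqref{eq:coset}.

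Let $J$ define the union of those cosets that meet $S_\alpha\cap R$. There are finitely many, since $S_\alpha\subseteq P$. Put
\[
I_{\alpha\beta}=P\wedge(\neg R\vee J).
\]
This formula is true on $S_\alpha$. Suppose it is true at some $u\in S_\beta$. Since $u\in R$, it satisfies $J$. Hence some $u'\in S_\alpha$ has $u'-u\in W\cap K_X$, which contradicts (2). Therefore $\bigvee_\alpha\bigwedge_\beta I_{\alpha\beta}$ is an interpolant, and its only ceilings are the $\ceil{X_iy}$.
\end{proof}

The set $D$ has a finite description. For fixed $\alpha$ and $\beta$, let
\[
\Lambda=\{w\in\Z^n\mid(\xi,w,\zeta)\in V\text{ for some integer tuple $\xi$ and rational tuple $\zeta$}\}.
\]

\begin{lem}\label{lem:cosets}
The group $\Lambda$ has finite index in $W\cap\Z^n$, and $D_{\alpha\beta}$ is a union of cosets of $\Lambda$. The index and a basis of $\Lambda$ are computable in polynomial time. The cosets that make up $D$ can be listed in exponential time, each by vectors of polynomial bit length.
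\end{lem}

\begin{proof}
Every element of the finitely generated group $W\cap\Z^n$ has a positive multiple in $\Lambda$, so the index is finite.

Let $w\in\Lambda$, and write its witness as $(\xi,w,\zeta)=c_1-c_2$ with $c_1,c_2\in C$. Adding a nonnegative multiple of $c_2$ to both, we may assume that $c_2$ is integral. Then the $(x,y)$-part of $c_1$ is integral too. Add this part to a solution of $\alpha$, and add the $(y,z)$-part of $c_2$ to a solution of $\beta$. We again obtain integer solutions, and the difference of their $y$-parts increases by $w$. Thus $D_{\alpha\beta}+\Lambda=D_{\alpha\beta}$.

The polynomial bounds follow from (R1). There are exponentially many pairs of cubes, each with exponentially many cosets in $W\cap\Z^n$. Whether a coset lies in $D_{\alpha\beta}$ is an integer feasibility problem for one representative.
\end{proof}

We call the cosets in this list the \emph{critical cosets}.

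\begin{cor}\label{cor:bounds}
Every pair satisfies $\cn(A,B)\le n$. If $A$ and $B$ are conjunctions of inequalities, then $\cn(A,B)$ is also at most the number of $A$-local variables, and at most the number of $B$-local variables.
\end{cor}

\begin{proof}
Each $\Lambda$ misses its $D_{\alpha\beta}$, because $0\notin D$. So it suffices to arrange $K_X\cap W\subseteq\Lambda$ for all pairs of cubes. In general, take for $X$ the identity matrix divided by a common multiple of all the indices.

For conjunctions there is only one pair of cubes. Take a linear right inverse of the projection $V\to W$, and let $X$ be a linear extension to $\Q^n$ of its $x$-part. Then $K_X\cap W\subseteq\Lambda$ by the definition of $\Lambda$. The last bound follows by exchanging $A$ and $B$ and negating the interpolant.
\end{proof}

\begin{exa}
Consider the parametric pair of \cite{KLR,GLS}, with a constant $c>1$:
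\[
A=(-c+1\le y+2cx\le0),\qquad B=(1\le y+2cz\le c).
\]
Here $W=\Q$, $\Lambda=2c\Z$ and $D=\Z\setminus2c\Z$. So one ceiling is needed, and $X=1/(2c)$ gives the ceiling used in \cite{GLS}.

For a second example, let $S_B=2\Z^n$ and $S_A=\Z^n\setminus2\Z^n$. A matrix with fewer than $n$ rows has a primitive integer vector $\delta$ in its kernel, that is, one with coprime entries. Corollary~\ref{cor:obstruction} with $M=2\Z^n$ and $u=0$ then shows that $\cn(A,B)=n$.
\end{exa}

\section{From lattices to $p$-adic fields}\label{sec:padic}

\subsection{Computing the number of ceilings}

Theorem~\ref{thm:char} is not yet an algorithm. The groups $\Lambda$ need not have full rank and one matrix must serve all of them, so no bound on the denominators of $X$ is apparent. We avoid the need for one by working at each prime separately.

In this section a \emph{coset} is a set $\delta+\Lambda\subseteq\Z^n$ such that some positive multiple of $\delta$ lies in the subgroup $\Lambda$. The least such multiplier is its \emph{order}. A matrix $Y$ over $\Q_p$ \emph{excludes} the coset if $Y\delta\notin Y\Lambda_p$.

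\begin{lem}\label{lem:local}
For a finite family of cosets, the following are equivalent.
\begin{enumerate}[\rm(1)]
\item There is $X\in\Q^{k\times n}$ such that $K_X$ misses all the cosets.
\item There are matrices $Y_p\in\Q_p^{k\times n}$ such that each coset is excluded by $Y_p$ for some prime $p$ dividing its order.
\end{enumerate}
The equivalence also holds if all matrices are restricted to a fixed block-diagonal shape.
\end{lem}

\begin{proof}
The group $K_X$ misses $\delta+\Lambda$ exactly when $X\delta$ is not in $L=X\Lambda+\Z^k$. This $L$ is a lattice of full rank in $\Q^k$. The coordinates of $X\delta$ in a basis of $L$ have denominators dividing the order of the coset. So they are integers if and only if they lie in $\Z_p$ for every prime $p$ dividing the order. Consequently, $K_X$ misses the coset if and only if, for some such prime,
\begin{equation}\label{eq:local}
X\delta\notin X\Lambda_p+\Z_p^k .
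\end{equation}
Given (1), we can therefore take $Y_p=X$.

Assume (2). Only finitely many primes are relevant. Each set $Y_p\Lambda_p$ is compact, so for large $N$ every coset excluded by $Y_p$ satisfies $Y_p\delta\notin Y_p\Lambda_p+p^N\Z_p^k$. After division by $p^N$, the matrix $Y_p$ satisfies \eqref{eq:local} for these cosets. Choose a matrix $Y'_p$ over $\Z[1/p]$, of the same shape, such that $Y'_p-Y_p$ has entries in $\Z_p$. Put $X=\sum_pY'_p$. For each relevant $p$ the matrix $X-Y_p$ has entries in $\Z_p$, and such a change does not affect \eqref{eq:local}.
\end{proof}

\begin{thm}\label{thm:computable}
The number $\cn(A,B)$, and an interpolant that attains it, are computable from the pair $(A,B)$.
\end{thm}

\begin{proof}
To decide $\cn(A,B)\le k$, list the critical cosets and try all ways of assigning to each a prime divisor of its order. For each $p$, the existence of a $k\times n$ matrix that excludes all cosets assigned to $p$ is a first-order sentence about $\Q_p$. It can be decided by (R2). The procedure is correct by Theorem~\ref{thm:char} and Lemma~\ref{lem:local}. Once $\cn(A,B)$ is known, enumerate the formulas with that many ceilings until one is an interpolant.
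\end{proof}

\subsection{Sequences of interpolants}

As in \cite[\S4.2]{GLS}, consider an inconsistent conjunction
\[
\varphi_0(x_0,y_1)\wedge\varphi_1(y_1,x_1,y_2)\wedge\dots\wedge\varphi_m(y_m,x_m).
\]
In this subsection the $x_j$ and $y_j$ are disjoint tuples of variables. This form can always be reached by passing along copies of the shared variables. An \emph{inductive sequence} consists of formulas $I_j(y_j)$ with $I_j\wedge\varphi_j\models I_{j+1}$ for $0\le j\le m$, where $I_0=\top$ and $I_{m+1}=\bot$.

The cuts cannot be treated one at a time. For the three formulas $y_1=2x_0$, $\;y_1=y_2=2x_1+1$ and $y_2=2x_2$, each cut has $\top$ or $\bot$ as an interpolant. Yet every inductive sequence contains a ceiling, since a formula in one variable without ceilings is constant on large arguments.

\begin{thm}
Given $\varphi_0,\dots,\varphi_m$ and $k_1,\dots,k_m$, it is decidable whether there is an inductive sequence in which each $I_j$ has at most $k_j$ ceilings.
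\end{thm}

\begin{proof}
Let $\pi=(\alpha_0,\dots,\alpha_m)$ range over tuples of cubes of $\varphi_0,\dots,\varphi_m$. Let $C$ be the cone of $\alpha_0\wedge\dots\wedge\alpha_m$, defined as before, and let $W_j$ be the projection of its span onto $y_j$. A \emph{broken solution} consists of separate integer solutions of the $\alpha_j$ such that, for each $j$, the two values of $y_j$ differ by a \emph{jump} $\delta_j\in W_j$. Let $D_\pi$ be the set of resulting tuples $(\delta_1,\dots,\delta_m)$. We claim that the required sequence exists if and only if there are matrices $X^j$ with $k_j$ rows such that $K_{X^1}\times\dots\times K_{X^m}$ misses every $D_\pi$.

\emph{Necessity.} Let $X^j$ be the carrier matrix of $I_j$, and suppose that a broken solution has all jumps $\delta_j\in K_{X^j}$. Let $M$ be the projection of the integer points of $C$ onto $(y_1,\dots,y_m)$. If the carrier of an atom of $I_j$ vanishes on $M$, then it vanishes on $W_j$, and hence on $\delta_j$. So Lemma~\ref{lem:far} applies to $I_1\wedge\dots\wedge I_m$. After adding a suitable integer point of $C$ to the broken solution, each $I_j$ has the same truth value at both values of $y_j$. Induction on $j$ now shows that $I_{m+1}$ is true, which is absurd.

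\emph{Sufficiency.} Let $P_j$ and $R_j$ be the projections onto $y_j$ of the rational solutions of $\alpha_0\wedge\dots\wedge\alpha_{j-1}$ and of $\alpha_j\wedge\dots\wedge\alpha_m$. Call a value of $y_j$ \emph{reachable} if it ends a broken solution of $\alpha_0,\dots,\alpha_{j-1}$ with jumps $\delta_i\in W_i\cap K_{X^i}$. Let $J_j$ define the union of the cosets of $W_j\cap K_{X^j}$ that contain a reachable point of $P_j\cap R_j$. As in Theorem~\ref{thm:char}, there are finitely many. Put $I_j^\pi=P_j\wedge(\neg R_j\vee J_j)$.

Clearly $\alpha_0\models I^\pi_1$. Suppose that $I^\pi_j\wedge\alpha_j$ holds, with $1\le j<m$. Then $P_{j+1}$ holds. If $R_{j+1}$ also holds, then so does $R_j$, and hence $J_j$. In that case $y_{j+1}$ is reachable and $J_{j+1}$ holds. Similarly, a solution of $I_m^\pi\wedge\alpha_m$ would satisfy $J_m$ and complete a forbidden broken solution. So the $I_j^\pi$ are inductive for $\pi$, and the formulas
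\[
I_j=\bigvee_{\alpha_0,\dots,\alpha_{j-1}}\ \bigwedge_{\alpha_j,\dots,\alpha_m}I_j^\pi
\]
form the required sequence.

\emph{Decidability.} Let $c_1,c_2$ be integer points of $C$. Adding $c_1$ to the first $j$ parts of a broken solution and $c_2$ to the others changes only $\delta_j$, by the $y_j$-part of $c_1-c_2$. These differences are all the integer points of $\spn C$. So $D_\pi$ is invariant under a computable subgroup of finite index in the integer points of $W_1\times\dots\times W_m$. It is thus a computable finite union of cosets, and we conclude by the block-diagonal form of Lemma~\ref{lem:local} and (R2).
\end{proof}

\section{The complexity of saving ceilings}\label{sec:complexity}

\subsection{No ceilings}

\begin{thm}\label{thm:zero}
Deciding whether a pair has an interpolant without ceilings is coNP-complete. It is coNP-hard already for conjunctions of inequalities.
\end{thm}

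\begin{proof}
By Theorem~\ref{thm:char}, $\cn(A,B)>0$ if and only if $D\ne\emptyset$. To certify this, guess $\alpha$ and $\beta$, compute $G$ with $W=\ker G$, and certify that
\begin{equation}\label{eq:system}
\alpha(x,y')\wedge\beta(y,z)\wedge G(y'-y)=0
\end{equation}
has an integer solution. For hardness, let $\psi(x')$ be a system of inequalities, and take $A=\psi(x')\wedge(y=2x)$ and $B=(y=2z+1)$. If $\psi$ has no integer solution, then $\bot$ is an interpolant. Otherwise a ceiling is needed, by Corollary~\ref{cor:obstruction}.
\end{proof}

\subsection{Truth assignments stored in ceilings}

Fix $k\ge1$. The lower bounds exploit the freedom, visible in Lemma~\ref{lem:local}, to make an independent choice at each prime. Say that $y\in\Z^{k+1}$ gives the prime $p$
\begin{itemize}
\item the value \emph{false} if $p\nmid y_1$;
\item the value \emph{true} if $p\mid y_1$ and $y\not\equiv0\pmod p$;
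\item no value if $y\equiv0\pmod p$.
\end{itemize}
Let $\Pi$ be a finite set of primes, and let $\mathcal F$ be a set of \emph{forbidden} truth assignments, each defined on a nonempty subset of $\Pi$. The \emph{modulus} of such an assignment is the product of the primes in its domain. Let $\mathcal M$ be a finite set of positive integers containing all these moduli. Consider a pair in the common variables $(y_0,y)\in\Z\times\Z^{k+1}$ with
\begin{equation}\label{eq:gadget}
\begin{aligned}
S_A&=\{(m,y)\mid y\text{ gives the primes of $m$ a forbidden assignment of modulus }m\},\\
S_B&=\{(m,y)\mid m\in\mathcal M,\ y\equiv0\pmod m\}.
\end{aligned}
\end{equation}
These sets are disjoint.

\begin{lem}\label{lem:gadget}
For the pair \eqref{eq:gadget}, $\cn(A,B)\le k$ if and only if some truth assignment on $\Pi$ extends no member of $\mathcal F$.
\end{lem}

\begin{proof}
Let $X$ be the carrier matrix of an interpolant with at most $k$ ceilings. There is a primitive $\delta\in\Z^{k+1}$ with $X(0,\delta)=0$, and it gives every prime a value. Suppose that these values extend a forbidden assignment of modulus $m$. With $M=\{0\}\times m\Z^{k+1}$ we get $(m,\delta)+M\subseteq S_A$ and $(m,0)+M\subseteq S_B$, contradicting Corollary~\ref{cor:obstruction}.

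Conversely, let $\tau$ extend no member of $\mathcal F$. Let $T$ and $F$ be the products of its true and of its false primes, and let $X$ have the $k$ rows
\[
\frac{y_1}{T}+\frac{y_2}{F},\qquad\frac{y_3}{TF},\quad\dots,\quad\frac{y_{k+1}}{TF}.
\]
As $T$ and $F$ are coprime, $K_X=T\Z\times F\Z\times(TF\Z)^{k-1}$. Hence a vector in $K_X+m\Z^{k+1}$ gives each prime $p\in\Pi$ dividing $m$ either the value $\tau(p)$ or no value. It follows that
\[
\bigvee_{m\in\mathcal M}\bigl(y_0=m\ \wedge\ y\notin K_X+m\Z^{k+1}\bigr)
\]
is an interpolant. By \eqref{eq:coset} it can be written with $k$ ceilings.
\end{proof}

\subsection{Conjunctions}

\begin{thm}\label{thm:conj}
For each fixed $k\ge1$, deciding $\cn(A,B)\le k$ for conjunctions of inequalities is $\Sigma_2^{\mathrm P}$-complete.
\end{thm}

\begin{proof}
\emph{Membership.} There is one pair of cubes. Let $L=W\cap\Z^n$, and let $N$ be the index of $\Lambda$ in $L$. If $K_X$ misses $D$, then so does $K'=(K_X\cap L)+\Lambda$, by Lemma~\ref{lem:cosets}. The group $L/K'$ is a quotient of $L/(K_X\cap L)$, which is isomorphic to a finite subgroup of $(\Q/\Z)^k$. So $L/K'$ is a product of $k$ cyclic groups whose orders divide $N$, and $K'$ is the kernel of a homomorphism $L\to(\frac1N\Z/\Z)^k$. This homomorphism extends to $\Z^n$, of which $L$ is a direct summand.

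Since $D\subseteq L$, we may therefore restrict the entries of $X$ to $\{0,\frac1N,\dots,\frac{N-1}N\}$. Guess such a matrix. Then check in coNP that \eqref{eq:system} has no integer solution with $X(y'-y)\in\Z^k$.

\emph{Hardness.} Given $\exists b_1\dots b_r\,\forall c.\,\psi(b,c)$ with $r\ge1$, identify the $b_i$ with the first $r$ primes. Let $m$ be their product and $\mathcal M=\{m\}$. Forbid the assignments $b$ for which $\exists c.\,\neg\psi(b,c)$ holds. Define $S_A$ by $y_0=m$, $\;y=mx+\rho$, $\;0\le\rho_i<m$, and the condition that $\rho$ gives a forbidden assignment. This last condition is an NP predicate of the bits of $\rho$, so it is expressed by polynomially many inequalities in local $0/1$ variables. Define $S_B$ by $y_0=m\wedge y=mz$, and apply Lemma~\ref{lem:gadget}.
\end{proof}

\subsection{One ceiling}

With disjunctions, exponentially many primes become available. For the upper bound we need small solutions at each prime. Bounds of this kind for linear $p$-adic constraints go back to Gu\'epin, Haase and Worrell \cite{GHW}; we prove the form that we need.

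\begin{lem}\label{lem:small}
Let $F\subseteq\Z^n\setminus\{0\}$ be finite and contain the unit vectors. Let $h\in\N$ be such that every determinant of $n$ vectors of $F$ lies in $[-2^h,2^h]$, and put $H=n(h+1)$. For every linear form $\chi$ on $\Q_p^n$ there is a form $\chi'$, with coefficients in $p^{-H}\Z\cap[0,1)$, such that $|\chi f|_p>|\chi g|_p$ implies $|\chi'f|_p>|\chi'g|_p$ for all $f,g\in F$.
\end{lem}

\begin{proof}
Strict inequalities survive small perturbations, so we may assume that $\chi$ vanishes nowhere on $F$. Sort $F$ by nondecreasing $|\chi f|_p$, and extract a basis $f_1,\dots,f_n$ of $\Q^n$ greedily. For $f\in F$, let $\iota(f)$ be the largest index that occurs in the expansion of $f$ in this basis. The vector $f_{\iota(f)}$ comes no later than $f$ in the order. By Cramer's rule the coefficients of the expansion have $p$-adic absolute value at most $p^h$. Hence
\[
|\chi f_{\iota(f)}|_p\le|\chi f|_p\le p^h|\chi f_{\iota(f)}|_p .
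\]

Suppose that $|\chi f_{j+1}|_p>p^{h+1}|\chi f_j|_p$ for some $j$. Modify $\chi$ by dividing its values on $f_1,\dots,f_j$ by $p$. If $\iota(f)\le j$, then $|\chi f|_p$ is multiplied by $p$ and stays below $|\chi f_{j+1}|_p$. If $\iota(f)>j$, then $\chi f$ changes by a number of absolute value less than $|\chi f_{j+1}|_p\le|\chi f|_p$, so $|\chi f|_p$ is unchanged. All comparisons are thus preserved, and one ratio of consecutive basis values has decreased.

Repeat this until all these ratios are at most $p^{h+1}$, and scale $\chi$ so that $|\chi f_1|_p=p$. Now $p\le|\chi f|_p\le p^H$ on $F$. In particular the coefficients of $\chi$ lie in $p^{-H}\Z_p$. Reducing them modulo $\Z_p$ changes no $|\chi f|_p$ and gives $\chi'$.
\end{proof}

\begin{thm}\label{thm:one}
Deciding whether a pair has an interpolant with at most one ceiling is NEXP-complete. For each fixed $k\ge1$, deciding $\cn(A,B)\le k$ is NEXP-hard already with $k+2$ common variables.
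\end{thm}

\begin{proof}
\emph{Membership.} List the critical cosets and factor their orders, in exponential time. A linear form $\chi$ over $\Q_p$ excludes $\delta+\Lambda$ exactly when $|\chi\delta|_p>|\chi\lambda|_p$ for every vector $\lambda$ in a basis of $\Lambda$. Let $F$ consist of all these representatives and basis vectors, together with the unit vectors. Lemma~\ref{lem:small} applies with a polynomially bounded $h$. So for each of the exponentially many primes we can guess a form of polynomial bit length, and then verify condition (2) of Lemma~\ref{lem:local}.

\emph{Hardness.} Take an instance of Succinct 3SAT with variables $0,\dots,2^s-1$. Let $c$ be an integer constant as in (R3), let $\ell=c(s+1)$, and let $\Pi$ be the set of odd primes below $2^\ell$. A prime \emph{represents} the variable $i$ if it is congruent to $2i+1$ modulo $2^{s+1}$. By (R3), every variable has a representative in $\Pi$.

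For every clause and every choice of representatives for the variables of its three literals, forbid each assignment to these primes that falsifies all three literals. A satisfying assignment lifts to an assignment on $\Pi$ that avoids $\mathcal F$. Conversely, restricting such an assignment to one representative per variable satisfies all clauses.

It remains to define \eqref{eq:gadget} by formulas of polynomial size, with $\mathcal M=\{1,\dots,2^{3\ell}-1\}$. Write $y_0=\sum_{i<3\ell}2^ib_i\ge1$ with local variables $b_i$. The relation $y=y_0x+\rho$ is expressed, with further local tuples $x^{(i)}$, by
\[
y=\rho+\sum_i2^ix^{(i)}\ \wedge\ \bigwedge_i\bigl((b_i=0\wedge x^{(i)}=0)\vee(b_i=1\wedge x^{(i)}=x)\bigr).
\]
For $B$, take a fresh copy of this formula with $\rho=0$. For $A$, add $0\le\rho_j<y_0$ for all $j$, and the condition that $\rho$ gives a forbidden assignment of modulus $y_0$. That condition is an NP predicate of the bits of $y_0$ and $\rho$: guess the clause, the primes, and certificates of their primality. It is therefore expressed by a polynomial-size formula with local $0/1$ variables. Lemma~\ref{lem:gadget} completes the reduction.
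\end{proof}

\subsection{Two ceilings}

One ceiling leads to linear $p$-adic constraints. Two lead to arbitrary polynomial ones. A \emph{strict $p$-adic system} consists of a prime $p$, polynomials $g_0=1,g_1,\dots,g_r$, and requirements $|g_i|_p<|g_j|_p$ with $i\ne j$. Each $g_l$ with $l\ge1$ is a new unknown, or the sum, difference or product of two earlier polynomials. A \emph{solution} gives the unknowns values in $\Z_p$ that meet all requirements.

\begin{thm}\label{thm:two}
From a strict $p$-adic system one can construct in polynomial time a pair $(A,B)$, both disjunctions of systems of linear equations, such that $\cn(A,B)\le2$ if and only if the system has a solution.
\end{thm}

\begin{proof}
Work in $\Z^{2r+3}$, with unit vectors $e_0,\dots,e_r,e'_0,\dots,e'_r,d$. A \emph{test} is a triple $(\delta;\lambda,\mu)$ of integer vectors, where $\delta$ is a unit vector whose coordinate is zero in $\lambda$ and $\mu$. A two-row matrix $Y$ over $\Q_p$ \emph{passes} the test if $Y\delta\notin\Z_pY\lambda+\Z_pY\mu$. Put $\Lambda=\Z p\delta+\Z\lambda+\Z\mu$. The coset $\delta+\Lambda$ has order $p$. Since $1-pc$ is a unit for $c\in\Z_p$, the matrix $Y$ passes the test exactly when it excludes this coset.

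Given a numbered list of tests, let
\[
A=\bigvee_q(y_0=q\wedge y\in\delta_q+\Lambda_q),\qquad B=\bigvee_q(y_0=q\wedge y\in\Lambda_q),
\]
where membership is written with local variables. By Corollary~\ref{cor:obstruction} and \eqref{eq:coset}, $\cn(A,B)\le2$ if and only if $K_X$ misses all these cosets for some rational two-row matrix $X$. By Lemma~\ref{lem:local}, this holds if and only if some $Y$ passes all the tests. We use the following tests.
\begin{enumerate}[(T1)]
\item $(e_0;pe,e_0')$ and $(e_0';pe,e_0)$, for every unit vector $e\ne e_0,e_0'$.
\item $(d;\lambda,\mu)$, for the following pairs $(\lambda,\mu)$:
\begin{itemize}
\item $(e_l,e_0)$, $(e_l',e_0')$ and $(e_l+e_l',\,e_0+e_0')$, for every $l$;
\item $(e_l-e_i\mp e_j,\,e_0')$, if $g_l=g_i\pm g_j$;
\item $(e_j+e_l',\,e_0+e_i')$, if $g_l=g_ig_j$.
\end{itemize}
\item $(e_j;e_i,e_0')$, $(e_j;d,e_0')$ and $(e_j';d,e_0)$, for every requirement $|g_i|_p<|g_j|_p$.
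\end{enumerate}
Cramer's rule gives two facts about vectors $u,v,w\in\Q_p^2$.
\begin{enumerate}[(a)]
\item If $|\det(v,w)|_p<|\det(u,w)|_p$, then $u\notin\Z_pv+\Z_pw$.
\item If $v,w\in\Z_p^2$ and $u\notin\Z_pv+\Z_pw$, then $|\det(v,w)|_p<\|u\|_p$. Indeed, $\Z_pv+\Z_pw$ contains $\det(v,w)\Z_p^2$.
\end{enumerate}

\emph{From a solution to a matrix.} Given a solution $a$, set $Ye_l=(g_l(a),0)$ and $Ye_l'=(0,g_l(a))$. In (T2) we then have $\det(Y\lambda,Y\mu)=0$ and $Y\mu\ne0$. Choose $Yd\in\Z_p^2$ parallel to none of these vectors $Y\mu$, and of norm smaller than $|g_j(a)|_p$ for all $j$ occurring in (T3). All tests are passed, by (a).

\emph{From a matrix to a solution.} Let $Y$ pass all tests. By (T1), neither of $Ye_0,Ye_0'$ is a $\Z_p$-multiple of the other, so they are linearly independent. After a change of basis in $\Q_p^2$, they are $(1,0)$ and $(0,1)$. Suppose that $Y(pe)=(s,t)$ has norm at least $1$, say $|s|_p\ge\max(1,|t|_p)$. Then $(1,0)=s^{-1}(s,t)-s^{-1}t\,(0,1)$ violates (T1). Hence all entries of $Y$ lie in $\Z_p$, and (b) applies to every test.

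Let $\varepsilon=\|Yd\|_p$, which is positive by (T2), and let $b_l$ be the first coordinate of $Ye_l$. Modulo the ideal $\{c\in\Z_p:|c|_p<\varepsilon\}$, the tests (T2) show that $Ye_l\equiv(b_l,0)$, that $Ye_l'\equiv(0,b_l)$, and that the $b_l$ obey the equations defining the $g_l$. So $b_l\equiv g_l(a)$ for all $l$, where $a$ consists of those $b_l$ for which $g_l$ is an unknown.

Consider a requirement $|g_i|_p<|g_j|_p$. Its last two tests give $\varepsilon<\max(\|Ye_j\|_p,\|Ye_j'\|_p)$. Therefore $\varepsilon<|b_j|_p=\|Ye_j\|_p=|g_j(a)|_p$. Its first test gives $|b_i|_p<|b_j|_p$. Thus $|g_i(a)|_p\le\max(|b_i|_p,\varepsilon)<|g_j(a)|_p$.
\end{proof}

\section{Interpolants that are single inequalities}\label{sec:single}

The interpolants of Theorem~\ref{thm:char} may have many atoms. If only one atom is allowed, the least number of ceilings is no longer computable.

\begin{thm}\label{thm:single}
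It is undecidable whether a pair $(A,B)$ has an interpolant of the form $t\le0$ with at most one ceiling. This remains so when $A$ is a conjunction, $B$ is a disjunction of conjunctions, and some interpolant of the form $t\le0$ is known to exist.
\end{thm}

\begin{proof}
\emph{(1) Normal forms.} An inequality with at most one ceiling has the form $c\ceil s+s'\le0$, with $s$ and $s'$ affine. If $N$ is a common denominator for $s$, then $\ceil s=-\ceil{-s-1+1/N}$ on $\Z^n$. If $c=0$, we can use $\ceil0$ instead. So we may assume $c>0$. The sets defined by such inequalities are therefore exactly those of the form
\begin{equation}\label{eq:stair}
\floor{h_1(y)}+\floor{h_2(y)}\ge0,\qquad\text{equivalently}\qquad\ceil{-h_1(y)}\le h_2(y),
\end{equation}
with $h_1,h_2$ rational affine functions. We write $h=(h_1,h_2)$.

Put $f(a)=a(a+1)$. Then $f(a+b)=f(a)+f(b)+2ab$ and $f(a+5)=f(a)+10a+30$. Hence, by (R5), solvability is undecidable for systems of the following kind. The unknowns are positive integers $a_0=1,a_1,\dots,a_r$. The equations are \emph{sums} $a_l=a_i+a_j$ and \emph{products} $a_l=a_ia_j$. In every product we have $j\ne0$, and the sums alone imply $a_j=a_i+1$ and $a_i\ge6$.

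\emph{(2) The pair.} Work in $\Z^{2r+2}$, with unit vectors $e_i,e_i'$ for $0\le i\le r$, and put $d_i=e_i-e_i'$. Let $A$ state that the coordinates are nonnegative with sum $1$, so that $S_A$ is the set of unit vectors. Let $S_B$ be the union of the following sets.
\begin{enumerate}[(G1)]
\item $e_i'-d_i+3\Z d_i+3\Z d_l$, whenever $i=0$, or $a_i$ is a factor of a product with left side $a_l$.
\item The points $e_i'-d_i$, $\;e_i'-d_0$ and $e_i+d_0$, for every $i$.
\item The points $e_i'+d_l$, $\;e_j'+d_l-d_i+d_0$ and $e_l'+d_i+d_j+d_0$, for every sum $a_l=a_i+a_j$.
\item The ray $e_l'-3d_i-d_0+\N\,(e_0'-e_j'+3d_0)$, for every product $a_l=a_ia_j$.
\end{enumerate}
All these points have coordinate sum $1$, so in \eqref{eq:stair} we may take $h$ to be linear.

\emph{(3) From a solution to an interpolant.} Let $N$ be a large common multiple of the numbers $3a_i$, and define $Nh(e_i)=(a_i,0)$ and $Nh(e_i')=(0,a_i)$. Then \eqref{eq:stair} holds on $S_A$.

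On (G1) we have $a_i\mid a_l$, so $Nh=(s,a_i-s)$ with $s\equiv2a_i\pmod{3a_i}$. Reducing $s$ modulo $N$ does not affect \eqref{eq:stair}, and leaves $2a_i\le s<N$. Hence \eqref{eq:stair} fails.

On (G4), with $a=a_i$, the point with parameter $q$ has
\[
Nh=\bigl(3q-3a-1,\ a^2+4a+1-q(a+3)\bigr).
\]
For $q>a+1$ the sum of the coordinates is negative, so \eqref{eq:stair} fails. For $q\le a$ the first coordinate is negative, and for $q=a+1$ the second is $-2$. At the points (G2) and (G3) one coordinate is also negative. For large $N$, both coordinates of $Nh$ are smaller than $N$ at these finitely many points, and \eqref{eq:stair} fails there too.

\emph{(4) From an interpolant to a solution.} Let \eqref{eq:stair} be an interpolant. Let $\nu$ be the integer linear form with $\nu(e)=\floor{h_1(e)}$ on all unit vectors $e$. Replacing $h$ by $(h_1-\nu,h_2+\nu)$ does not change the set \eqref{eq:stair}. After this replacement,
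\begin{equation}\label{eq:quadrant}
h(S_A)\subseteq\Omega\quad\text{and}\quad h(S_B)\cap\Omega=\emptyset,\qquad\text{where }\Omega=\Q_{\ge0}^2 .
\end{equation}
From now on we use only \eqref{eq:quadrant}. By (G2), every $h(d_i)$ is nonzero, and $h(d_0)$ has one positive and one negative coordinate. Exchanging and rescaling $h_1,h_2$ if necessary, assume $h(d_0)=(1,-1)$.

Consider a set (G1). The group generated by $3h(d_i)$ and $3h(d_l)$ cannot have rank two, since all its cosets would then meet $\Omega$. So it is generated by $\frac3qh(d_i)$ for some integer $q\ge1$. If $q\ge2$, then some multiple of $3/q$ lies in $[1,2]$. The image of (G1) then meets the segment from $h(e_i')$ to $h(e_i)$, which lies in $\Omega$. Hence $q=1$, that is, $h(d_l)\in\Z\,h(d_i)$.

Taking $i=0$, we obtain nonzero integers $a_l$ with $h(d_l)=(a_l,-a_l)$. Write
\[
h(e_i')=(\xi_i,\ \eta_i+a_i),\qquad h(e_i)=(\xi_i+a_i,\ \eta_i).
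\]
These points lie in $\Omega$, and (G2) gives $0\le\xi_i,\eta_i<1$. It follows that $a_i\ge1$. Moreover, for an integer $m$, the point $h(e_i')+(m,-m)$ lies in $\Omega$ exactly when $0\le m\le a_i$. The three points (G3) thus give in turn
\[
a_l>a_i,\qquad a_l-a_i+1>a_j,\qquad a_i+a_j+1>a_l .
\]
So all sums hold.

For a product, put $a=a_i\ge6$, so that $a_j=a+1$. By (G1), $a_l$ is a positive multiple of $a(a+1)$. Suppose that $a_l\ge2a(a+1)$. The image of the ray (G4) starts, coordinatewise, at or above $(-3a-1,\ 2a^2+5a+1)$, and each step is at least $(2,-a-4)$. After $\ceil{(3a+1)/2}\le(3a+2)/2$ steps, the first coordinate is nonnegative and the second is at least $(a^2-4a-6)/2>0$. This contradicts \eqref{eq:quadrant}. So all products hold.

\emph{(5) The promise.} If $A\wedge B$ is consistent, which is decidable, then the system has no solution by (3). Otherwise, let $\sigma$ be the sum of all coordinates except those of $e_0$ and $e_0'$. It vanishes on the $d_i$, is at most $1$ on $S_B$, and decreases by $1$ with each step of a ray. So the part of $S_B$ with $\sigma\ge0$ is a finite union of cosets of subgroups, none containing a unit vector. Finitely generated abelian groups are residually finite. Hence there is $N\ge2$ such that no point of this part is congruent to a unit vector modulo $N$.

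Let $\rho(y)=\sum_i(y_i\bmod N)-1$, where $y_i\bmod N=y_i+N\ceil{-y_i/N}$. On points with coordinate sum $1$, $\rho$ is a nonnegative multiple of $N$, and it is zero exactly on the points congruent to a unit vector. Therefore $\rho-\sigma\le0$ is an interpolant.
\end{proof}

\section{Related Work}\label{sec:related}

Interpolation procedures for \laint\ were given with modular equalities in \cite{BKRW,KLR}, and with ceilings or integer division in \cite{GLS,CHN}; see \cite{Rue} for a recent survey. They produce some interpolant from a proof and do not minimize the use of the additional symbols. For two systems of linear Diophantine equations, Jain, Clarke and Grumberg \cite{JCG} obtain a single linear or modular equation, which gives $\cn(A,B)\le1$ in that case. The existence of interpolants in languages without the interpolation property has been studied for many other logics \cite{KWZ}. Theorem~\ref{thm:zero} settles this question for the standard signature of \laint.

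The closest earlier work concerns separation of semilinear sets by \emph{monadic} formulas, in which each atom has one variable and congruences are unlimited. Choffrut and Grigorieff \cite{CG} proved it decidable, and Collins, K\"ocher and Zetzsche \cite{CKZ} proved it coNP-complete. The idea of isolating the directions in which both sets are unbounded, and separating along them by a finite quotient, comes from this line of work. Our space $W$ is a coordinate-free counterpart of the twin-unbounded components of \cite{CKZ}. In that setting any finite quotient will do, so different pairs of cubes can be treated independently. Here one quotient with at most $k$ generators must serve all of them. This is the source of the $p$-adic conditions and of the jump to NEXP.

Carriers and the periodicity of ceiling terms are due to Blair and Jeroslow \cite{BJ}. Storing exponentially many bits at exponentially many primes is a known device in lower bounds for Presburger arithmetic \cite{Haa}, as is succinct multiplication by a number of bounded bit length (see, e.g., \cite{HKMMZ}). The proof of Theorem~\ref{thm:two} adapts von Staudt's geometric arithmetic, which underlies Mn\"ev's universality theorem \cite{Mne}. Condition \eqref{eq:quadrant} asks for separation by two half-spaces, a problem that Megiddo \cite{Meg} proved NP-complete for finite point sets.

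\section{Conclusions}\label{sec:concl}

The least number of ceilings in an \laint-interpolant is a computable invariant of the pair. It is unaffected by nesting and is decided prime by prime. Deciding whether it is zero is no harder than checking the inconsistency of the pair, whereas deciding whether it is at most one is NEXP-complete. These results count ceilings only, and the interpolants that attain the minimum may be large in other respects.

Two questions remain open. We have no upper complexity bound for $k\ge2$ on general formulas; by Theorem~\ref{thm:two}, any such bound would also apply to strict $p$-adic systems. We also do not know whether Theorem~\ref{thm:single} holds when both formulas are conjunctions.

\end{document}
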